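# Non-reciprocal network effects and the Bertrand paradox

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can two identical firms owe their profit to positive network effects, with no appeal to how consumers select among equilibria? We study a covered Bertrand duopoly with capped prices and finitely many consumer groups, linked by a strongly connected influence network. We perturb it with privately known tastes of vanishing expected size, such that consumers have a unique rationalizable choice at all prices, and we characterize every expected demand curve that can remain in the limit. If influence is reciprocal (it has a weighted potential), profits vanish under every such perturbation. Otherwise there are perturbations with a unique pure price equilibrium, in which both firms' expected profits stay bounded away from zero. With linear effects this happens exactly when some cycle of influence is stronger in one direction than in the other, which takes three groups. With nonlinear effects two can suffice. We bound the largest limiting pure equilibrium price from both sides, and find it exactly when the groups occupy symmetric positions.

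## 1 Introduction

Two firms post prices for the same product, and consumers then choose between them. Consumers belong to groups, and a product is worth more to a consumer when members of certain groups buy it too. We ask which patterns of influence among groups let both firms earn a profit in subgame-perfect equilibrium (SPE).

The usual view is that positive network effects sharpen competition, so that margins have to come from product differentiation (Grilo, Shy and Thisse, 2001; Armstrong, 2006). Soeiro and Pinto (2021) challenged it. They showed that group network effects can support local equilibria with profit for both firms, and suggested that asymmetric influence matters more than the underlying graph. Soeiro and Pinto (2023) extended some two-group equilibria to global ones. In both works, however, consumers have several equilibria. Profit rests on firms expecting a particular one, along which some group buys more as the price rises. The segmented markets of Banerji and Dutta (2009), Ambrus and Argenziano (2009) and Aoyagi (2018) also depend on how consumers coordinate. This leaves open whether the network itself can produce profit when there is nothing to select.

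Our goal is to settle that question. We give consumers a little private information and a little intrinsic taste for one firm or the other, and we keep only perturbations under which their choices are uniquely determined at all prices. Demand is then continuous and decreasing for every group, and best replies converge to it from any starting point. We then let tastes vanish.

One might expect the Bertrand paradox to return. It does so for all these perturbations if and only if influence is *reciprocal*: after rescaling each group's payoff, the marginal effect of group $j$ on group $i$ equals that of $i$ on $j$. For any other strongly connected network, arbitrarily small tastes can support a unique pure price SPE whose margins are set by the network (Theorem 2). Behind this is a characterization of all limiting demand curves (Theorem 1).

A small example shows the mechanism. Group 1 wants to match group 2, group 2 wants to match group 3, and group 3 wants to match group 1. A match is worth 1. Suppose the groups move to firm $a$ in one of the orders $(3,2,1)$, $(1,3,2)$, $(2,1,3)$, with equal probabilities. When her turn comes, each consumer believes with probability $2/3$ that the group she follows has already moved. She will therefore pay a premium of $1/3$ for $a$. Mutual influence rules this out, because only one of two linked consumers can move second. Private information can make such beliefs the only rationalizable ones, and the reversed orders favor firm $b$. If firms do not know which way the information leans, they compete as differentiated sellers. Here the equilibrium price can be anything below $2/3$, and no higher price survives in the limit.

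Our tools come from global games and the theory of robust equilibria. The infection argument goes back to Rubinstein (1989) and Carlsson and van Damme (1993). Frankel, Morris and Pauzner (2003) showed that the selected equilibrium can depend on the noise, and that suitable potentials prevent this. Potentials also give robustness in the sense of Kajii and Morris (1997); see Ui (2001) and Morris and Ui (2005). The closest results are those of Oyama and Takahashi (2020) and Morris, Oyama and Takahashi (2023, 2024). For finitely many players with two actions, they use random orders of players ("sequential obedience") to characterize what information can force. Our numbers $\Lambda(S)$ are a continuum version of their condition, and our Lemma 3 adapts their counting argument.

Those results correspond to a single, fixed price gap. Firms, however, choose prices after the perturbation is fixed, so one perturbation must determine behavior at all prices together. The characterization of whole demand curves and the results on price equilibria are, to our knowledge, new. Argenziano (2008) and Jullien and Pavan (2019) study platform pricing under dispersed information, with taste dispersion held fixed. Leister, Zenou and Zhou (2022) study global games on undirected networks.

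Two features of our profitable equilibria should be kept in mind. As in any global game, tastes are large with a small probability. Also, a single society almost always tips to one firm, so market shares are expected shares. They are actual shares if the firms serve many independent local markets at uniform prices.

Section 2 gives the model and the two theorems. Section 3 works through examples, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Model and main theorems

Firms $a$ and $b$ have no costs and simultaneously set prices in $[0,\bar p]$. Write $\Delta\equiv p_a-p_b$. A unit mass of consumers is divided into groups $i\in\mathcal G\equiv\{1,\dots,g\}$, with masses $m_i>0$. Each consumer buys from exactly one firm. Let $\sigma_i$ be the fraction of group $i$ buying from $a$. As in Soeiro and Pinto (2021), a $C^2$ function $v:[0,1]^g\to\mathbb R^g$ gives the network advantage $v_i(\sigma)$ of $a$ over $b$ for a member of group $i$. We assume throughout:

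- **Positive effects:** $\partial_jv_i\ge0$ for all $i,j$.
- **Identical firms:** $v(\mathbf 1-\sigma)=-v(\sigma)$.
- **Connected influence:** the directed graph with an arc $i\to j$ whenever $\partial_jv_i$ is not identically zero is strongly connected.

Let $V\equiv\max_{i,\sigma}|v_i(\sigma)|$ and assume $\bar p>2V$.

**Definition 1.** Network effects are *reciprocal* if there are $\lambda_1,\dots,\lambda_g>0$ with $\lambda_i\,\partial_jv_i=\lambda_j\,\partial_iv_j$ everywhere, for all $i,j$. Equivalently, there is a potential $\Phi$ with $\partial_i\Phi=\lambda_iv_i$.

### 2.1 Equilibrium characterization

An *environment* $\mathcal E$ has a random state $\omega$ and, for each group, a distribution $\pi_i(\cdot\mid\omega)$ of signals across its members. All spaces are standard Borel and the prior is common. A member of group $i$ with signal $y$ has an integrable intrinsic taste $\xi_i(y)$ for $a$ over $b$. Consumers observe prices and their own signal. Firms observe no signal and maximize expected profit.

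We write $E_i$ for the expectation over the state and a random member of group $i$. The *taste distribution* is the law of the taste of a random consumer in a random state. The *size* of the environment is $\|\mathcal E\|\equiv\sum_i m_iE_i|\xi_i|$.

A strategy profile $s$ gives the probability $s_i(y)$ of buying from $a$. It produces the shares $\sigma_i(\omega;s)=\int s_i\,d\pi_i(\cdot\mid\omega)$. The expected gain from choosing $a$ is

$$U_i(y;s)\equiv\xi_i(y)+E_i\big[v_i(\sigma(\omega;s))\mid y\big]-\Delta .$$

In a Nash equilibrium (NE), $s_i=1$ where $U_i>0$ and $s_i=0$ where $U_i<0$. Statements about consumers are understood up to null sets.

Define

$$\underline s^0=0,\quad \underline s^{n+1}=1\{U(\underline s^n)>0\},\qquad \overline s^0=1,\quad \overline s^{n+1}=1\{U(\overline s^n)\ge0\}.$$

Since $U$ is nondecreasing in $s$, these sequences converge monotonically to the least and greatest NE, $\underline s$ and $\overline s$. They bound the profiles that survive iterated strict dominance, and they bound every sequence of best replies (compare Milgrom and Roberts, 1990).

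**Definition 2.** An environment is *determinate* if $\underline s=\overline s$ for every $\Delta\in[-\bar p,\bar p]$.

In a determinate environment, firm $a$ has a well-defined expected demand $D(\Delta)=E[m\cdot\sigma]$, and firm $b$ has $1-D(\Delta)$. The function $D$ is nonincreasing. It is continuous, because a monotone limit of NE is an NE at the limiting gap. An SPE is then just an equilibrium of the pricing game with this demand. One always exists in mixed prices, by Glicksberg's theorem.

### 2.2 Results

A *path* is a continuous, coordinatewise nondecreasing curve $\gamma$ in $[0,1]^g$. It is *complete* if it runs from $\mathbf 0$ to $\mathbf 1$. We parametrize complete paths by $t=m\cdot\gamma(t)\in[0,1]$, so that $\gamma_i$ is $1/m_i$-Lipschitz. Think of consumers lining up to join firm $a$, with $\gamma_i(t)$ the fraction of group $i$ ahead of position $t$. Set

$$R_i(\gamma)\equiv\int_\gamma v_i\,d\sigma_i .$$

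For a complete path, this is the average network advantage that members of group $i$ enjoy at the moment they join.

Complete paths form a compact set in the uniform metric, and $R$ is continuous on it. The *mirror* path $\gamma^*(t)\equiv\mathbf 1-\gamma(1-t)$ exchanges the firms and has $R(\gamma^*)=-R(\gamma)$. The diagonal is its own mirror, so it has $R=0$.

**Definition 3.** A *queue* is a complete path $\gamma$ together with a nonincreasing function $\delta:[0,1]\to[-\bar p,\bar p]$. A random queue is *calibrated* if, for every group $i$ and every bounded Borel function $\phi$,

$$E\int_0^1\phi(\delta(t))\,\big[v_i(\gamma(t))-\delta(t)\big]\,d\gamma_i(t)=0. \tag{1}$$

Its *premium* is the random variable $\tau\equiv\delta(t)$, where $t$ is uniform on $[0,1]$ and independent of the queue.

Condition (1) says that a consumer who knows her group and her value of $\delta$, and expects exactly those ahead of her to buy from $a$, is indifferent at the gap $\Delta=\delta$. It is the indifference condition $v_i(\sigma)=\Delta$ of Soeiro and Pinto's splits, required on average and along increasing paths.

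Any random queue generates environments as follows. Fix a continuous, strictly increasing distribution function $G$ on $\mathbb R$ with finite mean.

- The state consists of the queue and an independent $\theta$, uniform on $[-L,L]$.
- The members of group $i$ are spread over positions $t$ according to $d\gamma_i(t)$.
- The consumer at position $t$ observes $x=\theta-t$ and a *label* $\ell$. The label is a measurable function of $(\gamma,\delta,t)$ from which $\delta(t)$ can be read.
- Her taste is $u(x)\equiv G^{-1}(F(x))$, where $F$ is the distribution function of $\theta-t$ for uniform $t$.

Positions in the whole population are uniform, so the taste distribution is exactly $G$. Since $F(-L)=1-F(L-1)=1/(4L)$, we can and do take $L$ so large that $u(-L)<-2\bar p$ and $u(L-1)>2\bar p$.

**Lemma 1.** *Suppose $E_i[v_i(\gamma(t))\mid\ell]\ge\delta(t)$ for every $i$. Then, at every $|\Delta|\le\bar p$ and in every NE, consumers with $u(x)+\delta(t)>\Delta$ buy from $a$. If instead $E_i[v_i(\gamma(t))\mid\ell]\le\delta(t)$ for every $i$, consumers with $u(x)+\delta(t)<\Delta$ buy from $b$.*

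**Theorem 1 (Demand).**

*(i) For every calibrated queue and every $G$ as above, there is a determinate environment with taste distribution $G$ and demand*

$$D(\Delta)=\Pr(\xi+\tau>\Delta),$$

*where $\xi\sim G$ is independent of the premium $\tau$.*

*(ii) Every sequence of determinate environments with sizes tending to zero has a subsequence along which $D_n(\Delta)\to\Pr(\tau>\Delta)$ at all continuity points, where $\tau$ is the premium of a calibrated queue.*

Both results are proved in Appendix A. In the limit, then, network effects act exactly like product differentiation distributed as $\tau$.

To measure how much differentiation is possible, define for nonempty $S\subseteq\mathcal G$

$$\Lambda(S)\equiv\max\ \min_{i\in S}\ E\,R_i(\gamma),$$

where the maximum is over random paths from $\mathbf 0$ to the indicator vector $\mathbf 1_S$. It is attained, by compactness. Put

$$\underline\Lambda\equiv\Lambda(\mathcal G),\qquad \overline\Lambda\equiv\max_S\Lambda(S).$$

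Then $0\le\underline\Lambda\le\overline\Lambda\le V$. We call $v$ *transitive* if the permutations of the groups that leave $v$ unchanged act transitively on $\mathcal G$.

**Lemma 2.**

*(a) Every distribution on $[-\underline\Lambda,\underline\Lambda]$ is the law of the premium of a calibrated queue. Moreover, some random complete path has $E\,R=\underline\Lambda\mathbf 1$.*

*(b) Every calibrated queue has $|\tau|\le\overline\Lambda$. If $v$ is transitive, then $\underline\Lambda=\overline\Lambda$.*

*(c) If $v$ is not reciprocal, then $\underline\Lambda>0$.*

*(d) If $v$ is reciprocal, then $\overline\Lambda=0$. Moreover, in every determinate environment and for $0<\Delta\le\bar p$,*

$$\Delta D(\Delta)\le\kappa\|\mathcal E\|,\qquad \Delta\,(1-D(-\Delta))\le\kappa\|\mathcal E\|,$$

*where $\kappa\equiv\max_i(\lambda_i/m_i)/\min_i(\lambda_i/m_i)$.*

The proof is in Appendix B. We can now state the main result.

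**Theorem 2 (Prices).**

*(i) Let $v$ be reciprocal. In every determinate environment and every SPE, with pure or mixed prices, each firm's expected profit is at most $50\kappa\|\mathcal E\|$.*

*(ii) Let $v$ be non-reciprocal, so that $\underline\Lambda>0$, and let $0<p<2\underline\Lambda$. For all small $\varepsilon>0$ there is a determinate environment with taste distribution $N(0,\varepsilon^2)$ that has exactly one pure price SPE. In it both firms charge $p_\varepsilon$ and earn $p_\varepsilon/2$, and $p_\varepsilon\to p$ as $\varepsilon\to0$. Profits in any mixed SPE of these environments also stay bounded away from zero.*

*(iii) Along any sequence of determinate environments with sizes tending to zero, the limit superior of pure SPE prices is at most $2\overline\Lambda$.*

*In particular, if $v$ is transitive, the supremum of limiting pure SPE prices is exactly $2\underline\Lambda$.*

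*Proof.* (i) Let $\eta\equiv\kappa\|\mathcal E\|$, and let $\Pi_a,\Pi_b$ be the equilibrium profits. Let $P_a,P_b$ be the highest prices in the supports. Exchanging the firms if necessary, assume $D(P_a-P_b)\le1/2$. We first show that $\Pi_a\le24\eta$.

This is clear if $P_a=0$. Otherwise let $q\equiv\Pr(p_b\ge7P_a/8)$. By continuity, $P_a$ is a best reply. At this price, $a$ sells at most $1/2$ against any price in the support of $b$. By Lemma 2(d), it sells at most $8\eta/P_a$ when $p_b<7P_a/8$. At the price $3P_a/4$, it sells at least $1-8\eta/P_a$ when $p_b\ge7P_a/8$. Hence

$$\Pi_a\le\tfrac12qP_a+8\eta(1-q),\qquad \Pi_a\ge\tfrac34qP_a-6\eta q .$$

Three times the first inequality minus twice the second gives $\Pi_a\le24\eta$.

Now let $p_0$ be the lowest price in the support of $b$, so that $\Pi_b\le p_0$. By charging $p_0/2$, firm $a$ earns at least $p_0/2-\eta$. Therefore $p_0\le50\eta$.

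*An observation on pure equilibria.* Suppose $p_a>p_b>0$ in a pure SPE, with shares $d_a,d_b$. A small cut $h$ by $a$ and a rise $h$ by $b$ produce the same gap. Neither is profitable, so

$$1\le\frac{p_ad_a}{p_a-h}+\frac{p_bd_b}{p_b+h}.$$

Equality holds at $h=0$, so $d_a/p_a\ge d_b/p_b$. Thus, when prices are positive and unequal, the dearer firm has more than half of the market.

(ii) Let $B\equiv\min\{p,\underline\Lambda\}$, so that $B>p/2$. Let $\tau$ be a uniform variable on $[-p,p]$, clipped to $[-B,B]$. By Lemma 2(a) and Theorem 1(i), there is a determinate environment with the required tastes and demand

$$D_\varepsilon(\Delta)=\Pr(\tau+\varepsilon Z>\Delta),\qquad Z\sim N(0,1).$$

This demand is smooth, strictly decreasing and symmetric between the firms. The variable $\tau$ has constant density $1/(2p)$ on $(-B,B)$. So $D_\varepsilon$ converges to $\frac12-\frac{\Delta}{2p}$ in $C^2$ on $[-B/2,B/2]$. Put $p_\varepsilon\equiv-1/(2D_\varepsilon'(0))$. Then $p_\varepsilon\to p<\bar p$.

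Against the price $p_\varepsilon$, a firm that charges $p_\varepsilon+\Delta$ earns $(p_\varepsilon+\Delta)D_\varepsilon(\Delta)$. For small $\varepsilon$, this function is strictly concave on $[-B/2,B/2]$ and has zero derivative at $0$. Along any sequence of feasible deviations converging to some $\Delta$ with $|\Delta|\ge B/2$, the limit superior of profit is at most

$$(p+\Delta)\Pr(\tau\ge\Delta)=\begin{cases}p+\Delta\le p-B,&\Delta\le-B,\\[2pt] \dfrac p2-\dfrac{\Delta^2}{2p},&-B<\Delta\le B,\\[4pt] 0,&\Delta>B.\end{cases}$$

Each value is below $p/2$. By compactness, no such deviation is profitable when $\varepsilon$ is small. So $(p_\varepsilon,p_\varepsilon)$ is an SPE.

For uniqueness, note that $0<D_\varepsilon<1$, so equilibrium prices are positive. A dearer firm would have less than half of the market, so by the observation the prices are equal. Their common value is at most $p_\varepsilon$, since otherwise a small cut pays. It is at least $p_\varepsilon$, since otherwise a small rise pays.

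Finally, the price $p/4$ earns at least $(p/4)D_\varepsilon(p/4)\to3p/32$ against any rival price. This covers mixed equilibria.

(iii) Suppose that along a subsequence the higher price $P_n$ converges to $P>2\overline\Lambda$. Some firm faces a rival price of $P_n$ and earns at most $P_n/2$. This is clear if the prices are equal or the lower one is zero, and otherwise it follows from the observation.

Choose $r\in(\overline\Lambda,P/2)$. By Theorem 1(ii) and Lemma 2(b), along a further subsequence, undercutting by $r$ gives that firm a share tending to $1$. Its profit then tends to $P-r>P/2$, a contradiction.

The last statement follows from (ii), (iii) and Lemma 2(b) and (d). ∎

## 3 Discussion and examples

Theorem 2 invites two questions: (i) which familiar network effects are non-reciprocal, and how large are their margins? (ii) must the perturbation be carefully designed?

### 3.1 (i) Reciprocity and margins

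#### 3.1.1 Multilinear case

Let $v_i(\sigma)=\sum_jw_{ij}(2\sigma_j-1)$ with $w_{ij}\ge0$, where group masses are absorbed into the weights. Reciprocity means $\lambda_iw_{ij}=\lambda_jw_{ji}$. By Kolmogorov's criterion (Kelly, 1979, Section 1.5), this holds exactly when, around every cycle,

$$w_{i_1i_2}w_{i_2i_3}\cdots w_{i_ki_1}=w_{i_2i_1}w_{i_3i_2}\cdots w_{i_1i_k}.$$

So the Bertrand paradox survives every determinate perturbation if and only if no cycle is stronger in one direction than in the other.

Given a complete path, draw independent positions $t_j$ with distribution functions $\gamma_j$. Then

$$R_i=\sum_{j\ne i}w_{ij}\,y_{ij},\qquad y_{ij}\equiv\Pr(t_j<t_i)-\Pr(t_j>t_i). \tag{2}$$

Thus each path induces a random order of the groups. Conversely, each order is a path along the edges of the cube. It follows that $\underline\Lambda$ is the value of a linear program over random orders, in which own-group effects play no part. The example in the introduction is a relative of the nontransitive dice of Steinhaus and Trybuła (1959).

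**Example 1 (Soeiro and Pinto, 2021).** Two connected groups are always reciprocal: take $\lambda=(w_{21},w_{12})$. So is any undirected network: take $\lambda=m$. With identical firms, this covers Soeiro and Pinto's two-group example with positive weights and their five-group graph. The profits in those examples cannot be approximated in determinate environments of small size.

**Example 2 (Rings).** Let $g\ge3$, $w_{i,i+1}=\alpha$ and $w_{i,i-1}=\beta$, with indices modulo $g$ and $\alpha+\beta>0$. Allow a common own-group weight, and set the other weights to zero. By (2),

$$\sum_iR_i=(\alpha-\beta)\sum_iy_{i,i+1}.$$

No order puts every group after its successor, or every group before it. Hence $|\sum_iy_{i,i+1}|\le g-2$. A uniformly random rotation of $(g,\dots,1)$, or of its reverse, attains the bound and treats all groups alike. Since $v$ is transitive, the supremum of limiting pure SPE prices is

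$$2\,|\alpha-\beta|\left(1-\frac2g\right).$$

Take $g=3$, equal masses, $\beta=0$ and $w_{ii}=\alpha$. The entries of the inverse of each principal submatrix of $(w_{ij})$ have a positive sum, so this network has no realizable split in the sense of Soeiro and Pinto. It nevertheless supports every price below $2\alpha/3$. Together with Example 1, this shows that neither criterion for profit implies the other.

For three groups the linear program has a closed form.

**Proposition 1.** *In the multilinear case with $g=3$,*

$$\underline\Lambda=\frac{|w_{12}w_{23}w_{31}-w_{21}w_{32}w_{13}|}{Z_1+Z_2+Z_3},$$

*where $Z_1\equiv w_{23}w_{31}+w_{13}w_{32}+w_{13}w_{23}$, and $Z_2,Z_3$ are obtained by shifting the indices cyclically.*

*Proof.* Let $K$ be the difference in the numerator. The denominator is positive by connectedness. If $K=0$, then $v$ is reciprocal and both sides vanish. Otherwise, by (2), the system $E\,R=r\mathbf 1$ has the unique solution

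$$E(y_{12},y_{23},y_{31})=\frac rK\,(Z_1,Z_2,Z_3).$$

The feasible vectors form the convex hull of the six sign vectors other than $\pm(1,1,1)$. This hull contains $\pm$ each unit vector, and its points have coordinate sum in $[-1,1]$. So the solution is feasible exactly when $|r|(Z_1+Z_2+Z_3)\le|K|$. By Lemma 2(a), the largest such $r$ is $\underline\Lambda$. ∎

#### 3.1.2 Nonlinear case

**Example 3 (Two-sided markets).** Suppose each side cares only about the other, as in Armstrong (2006), but prices are uniform. So $v_1=f_1(\sigma_2)$ and $v_2=f_2(\sigma_1)$. Reciprocity requires $\lambda_1f_1'(\sigma_2)=\lambda_2f_2'(\sigma_1)$ everywhere, which forces both functions to be affine. Any curvature in $f_1$ or $f_2$ therefore permits positive limiting profit with only two groups.

For instance, let $f_1=2\sigma_2-1$ and $f_2=(2\sigma_1-1)^3$. On a complete path, let $Y$ be the value of $2\sigma_1-1$ when a random member of group 2 joins. Then $R_2=E\,Y^3$, and integration by parts gives $R_1=-E\,Y$. Since

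$$1+3Y-4Y^3=(1-Y)(1+2Y)^2\ge0,$$

we have $3R_1+4R_2\le1$. The path on which $16/21$ of group 2 joins at $\sigma_1=1/4$, and the rest at $\sigma_1=1$, has $R_1=R_2=1/7$. Also $\Lambda(\{1\})=\Lambda(\{2\})=-1$. So $\underline\Lambda=\overline\Lambda=1/7$, and the supremum of limiting pure SPE prices is $2/7$.

### 3.2 (ii) Perturbations without design

The environment in Theorem 2(ii) is built to deliver a chosen price. Positive profit needs much less.

Use the construction of Section 2.2 with the label $\ell=\gamma$. Given $\gamma$, this is an ordinary global game. Each consumer sees the common shock $\theta$ with independent noise, and $\gamma_i$ is the noise distribution of group $i$. Consumers know these distributions, and firms have only a prior over them.

**Proposition 2.** *Suppose some complete path has $R_i>0$ for all $i$. This holds for every non-reciprocal multilinear $v$. Fix any prior with full support on complete paths. There is $c>0$ such that, for every $G$ with median zero and all large $L$, each firm has a price that earns at least $c$, whatever its rival charges and whichever NE consumers play.*

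*Proof.* By continuity of $R$ and full support, there is $r>0$ with $\rho\equiv\Pr(\min_iR_i(\gamma)\ge r)>0$. Apply Lemma 1 with the constant function $\delta=\min_iR_i(\gamma)$. If $a$ charges $r$, then $\Delta\le r$. On the event above, every consumer with a positive taste buys from $a$. The taste of a random consumer is independent of $\gamma$, so $a$ earns at least $r\rho/2$. For $b$, use the mirror path and $\delta=\max_iR_i(\gamma)$.

Now let $v$ be multilinear and non-reciprocal. By Lemma 2 and Carathéodory's theorem, $\sum_k\rho_kR(\gamma^k)=\underline\Lambda\mathbf 1$ for finitely many complete paths $\gamma^k$ and probabilities $\rho_k$. Let $q_k\equiv\sqrt{\rho_k}/\sum_l\sqrt{\rho_l}$. Form one complete path by placing copies of the $\gamma^k$, scaled by $q_k$, end to end.

In (2), two independent positions both fall in copy $k$ with probability $q_k^2$. If they fall in different copies, either order is equally likely. The new path therefore has

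$$R=\sum_kq_k^2R(\gamma^k)=\frac{\underline\Lambda}{(\sum_l\sqrt{\rho_l})^2}\,\mathbf 1,$$

which is positive in every coordinate. ∎

The constant $c$ does not depend on how small tastes are. In a non-reciprocal multilinear market, it is enough that firms rule out no shape of the noise.

## 4 Conclusion

Once consumer behavior is determinate, identical firms can keep a margin from positive network effects exactly when influence is not reciprocal. Under reciprocity, the advantage of joining after someone is offset by that person's disadvantage in joining first, and the dearer firm keeps almost no customers. Without reciprocity, every group can expect to be mostly a follower, and firms can charge for that expectation. This supports Soeiro and Pinto's emphasis on asymmetric influence, and identifies the asymmetry that matters when selection is removed.

Some questions remain. When $\underline\Lambda<\overline\Lambda$, Theorem 1 still describes all limiting demand curves, but we only place the largest limiting pure price between $2\underline\Lambda$ and $2\overline\Lambda$. Our proofs also use the fact that consumers have two options, so they do not cover an outside option or a third firm.

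## Appendix A. Proofs of Lemma 1 and Theorem 1

### Proof of Lemma 1

Fix $\Delta$, and let $I\equiv[-L,L-1]$. For $|\delta|\le\bar p$ put $c(\delta)\equiv u^{-1}(\Delta-\delta)$. This function is decreasing and takes values in $I$.

For $x\in I$, the density of $\theta=x+t$ is the same for all $t\in[0,1]$. Such a signal therefore carries no information about the queue or the position beyond what the label carries. For $x>L-1$, buying from $a$ is strictly dominant.

For $z\ge0$, let $s^z$ be the profile that buys from $a$ exactly when $x>c(\delta(t))+z$. For large $z$ we have $s^z=0$. So there is a smallest $z\ge0$ with $\underline s\ge s^z$, and we must show that it is zero.

Suppose $z>0$. By compactness there is $\beta>0$ such that $u(c+z/2)-u(c)\ge\beta$ whenever $c$ and $c+z/2$ lie in $I$. Let $C$ be a Lipschitz constant of $t\mapsto v_i(\gamma(t))$, valid for all $i$ and all complete paths. Choose $0<h\le z/2$ with $Ch<\beta$.

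Consider a consumer at position $t$ with $x\in I$ and $x>c(\delta(t))+z-h$. Anyone at a position $t'\le t-h$ has a signal

$$x'\ge x+h>c(\delta(t))+z\ge c(\delta(t'))+z,$$

and so buys from $a$ under $s^z$. Hence $\sigma(\omega;s^z)\ge\gamma(\max\{t-h,0\})$. By the hypothesis of the lemma, our consumer's gain against $\underline s$ is at least

$$u(x)+\delta(t)-Ch-\Delta\;=\;u(x)-u(c(\delta(t)))-Ch\;\ge\;\beta-Ch\;>\;0 .$$

Thus $\underline s\ge s^{z-h}$, contradicting the choice of $z$.

For the second statement, exchange the firms. This replaces $\gamma$ by $\gamma^*$, $\delta(t)$ by $-\delta(1-t)$, $\theta$ by $-\theta$, $u(x)$ by $-u(-x-1)$ and $\Delta$ by $-\Delta$. ∎

### Proof of Theorem 1(i)

Use the label $\ell=\delta(t)$. By (1), both hypotheses of Lemma 1 hold. Since $\theta$ has no atoms, $x\ne c(\delta(t))$ almost surely. So the environment is determinate, and a consumer buys from $a$ exactly when $\theta>t+c(\delta(t))$.

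In the whole population $t$ is uniform, and $F(c)=(L+c+\frac12)/(2L)$ on $I$. Therefore

$$D(\Delta)=E\,\frac{L-t-c(\delta(t))}{2L}=1-E\,F(c(\tau))=1-E\,G(\Delta-\tau).\qquad∎$$

### Two lemmas on paths

The first lemma turns rounds of best replies into a path. The second lets us meet lower and upper bounds with a single random path.

**Lemma 3.** *In any environment, fix $\Delta$. Let $s^0\le s^1\le\cdots$ be pure profiles with limit $s^\infty$. Suppose that consumers who switch between $s^n$ and $s^{n+1}$ have $U(s^n)\ge0$. Let $\gamma$ be the polygonal path through the points $\sigma(\omega;s^n)$, with its limit point added. Then*

$$E\int_\gamma(v_i-\Delta)\,d\sigma_i\ \ge\ -E_i\big[|\xi_i|\,|s_i^\infty-s_i^0|\big].$$

*For a decreasing sequence whose switchers have $U(s^n)\le0$, the same expression, with the path traversed upwards, is at most $E_i[|\xi_i|\,|s_i^\infty-s_i^0|]$.*

*Proof.* Write $\sigma^n\equiv\sigma(\omega;s^n)$. By iterated expectations,

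$$0\le E_i\big[(s_i^{n+1}-s_i^n)U_i(s^n)\big]=E_i\big[(s_i^{n+1}-s_i^n)\xi_i\big]+E\big[(\sigma_i^{n+1}-\sigma_i^n)(v_i(\sigma^n)-\Delta)\big].$$

On the segment from $\sigma^n$ to $\sigma^{n+1}$ we have $v_i\ge v_i(\sigma^n)$. Summing over $n$ gives the claim. In the decreasing case both inequalities reverse. ∎

**Lemma 4.** *Let $\gamma',\gamma''$ be random paths that have the same endpoints in every state. Let $\underline r\le\overline r$ be vectors with $E\,R(\gamma')\ge\underline r$ and $E\,R(\gamma'')\le\overline r$. Then, allowing extra randomization, some random path with those endpoints has $\underline r\le E\,R\le\overline r$.*

*Proof.* For $S\subseteq\mathcal G$, build a path in two stages. First move the groups outside $S$ as in $\gamma''$, holding those in $S$ at their starting values. Then move the groups in $S$ as in $\gamma'$. Let $r^S$ be the expected value of $R$ on this path. Since $v$ is nondecreasing, $r_i^S\le\overline r_i$ for $i\notin S$, and $r_i^S\ge\underline r_i$ for $i\in S$.

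If the convex hull of the $r^S$ missed the box $[\underline r,\overline r]$, a separating vector $\nu$ would satisfy

$$\nu\cdot r^S<\sum_{\nu_i>0}\nu_i\underline r_i+\sum_{\nu_i\le0}\nu_i\overline r_i\qquad\text{for all }S.$$

This fails for $S=\{i:\nu_i>0\}$. So a suitable random choice of $S$ gives the required path. ∎

### Proof of Theorem 1(ii)

We first attach a nearly calibrated queue to one determinate environment. Let $h=2\bar p/N$ and $\Delta_k=\bar p-kh$, for $k=0,\dots,N$. Let $s^{(k)}$ be the NE at $\Delta_k$, and $\sigma^{(k)}$ its random vector of shares. These profiles are pure and increase with $k$. For $k\ge1$ put

$$\mu_{ik}\equiv E_i\big[s_i^{(k)}-s_i^{(k-1)}\big],\qquad e_{ik}\equiv E_i\big[|\xi_i|\,(s_i^{(k)}-s_i^{(k-1)})\big].$$

Apply Lemma 3 at $\Delta_k$ to the sequence $\max\{s^{(k-1)},\underline s^n\}$, with $\underline s^n$ computed at $\Delta_k$. Its switchers have $U(\underline s^n)>0$, so the hypothesis holds. We obtain a random path from $\sigma^{(k-1)}$ to $\sigma^{(k)}$ with

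$$E\,R_i\ge\Delta_k\mu_{ik}-e_{ik}.$$

Next apply it at $\Delta_{k-1}$ to the decreasing sequence $\min\{s^{(k)},\overline s^n\}$, with $\overline s^n$ computed at $\Delta_{k-1}$. By determinacy, this sequence ends at $s^{(k-1)}$. We obtain a random path with the same endpoints and

$$E\,R_i\le\Delta_{k-1}\mu_{ik}+e_{ik}.$$

Lemma 4 now gives a random path from $\sigma^{(k-1)}$ to $\sigma^{(k)}$ on which

$$\Big|E\int(v_i-\Delta_k)\,d\sigma_i\Big|\le h\mu_{ik}+e_{ik}.$$

Join these pieces, setting $\delta=\Delta_k$ on piece $k$. Add a segment from $\mathbf 0$ to $\sigma^{(0)}$ with $\delta=\bar p$, and a segment from $\sigma^{(N)}$ to $\mathbf 1$ with $\delta=-\bar p$. These two segments account for the consumers who buy from $a$ at the gap $\bar p$, or from $b$ at the gap $-\bar p$. Such consumers have $|\xi_i|\ge\bar p-V$, while $|v_i-\delta|\le\bar p+V\le3(\bar p-V)$.

Consequently, for $|\phi|\le1$, the left side of (1) has absolute value at most

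$$h+3\|\mathcal E\|/m_i. \tag{3}$$

By construction $\Pr(\tau\ge\Delta_k)=D(\Delta_k)$ for $k<N$. So, for $|\Delta|<\bar p-h$,

$$\Pr(\tau>\Delta+h)\le D(\Delta)\le\Pr(\tau>\Delta-h). \tag{4}$$

Now do this for each environment in the sequence, with $h\to0$. Give queues the uniform metric for $\gamma$ and the $L^1$ metric for $\delta$. The space of queues is compact, by the theorems of Arzelà–Ascoli and Helly. So the laws of our random queues converge weakly along a subsequence.

For continuous $\phi$, the integral in (1) is a continuous function of the queue. Indeed, along a convergent sequence of queues the integrand converges in $L^1$, and the bounded derivatives $\dot\gamma_i$ converge weak-$*$ in $L^\infty$. By (3), the limit satisfies (1) for continuous $\phi$, and hence for all bounded Borel $\phi$.

The laws of the premiums also converge weakly, so (4) gives the claim for $|\Delta|<\bar p$. Calibration implies $|\tau|\le V<\bar p$, so the claim extends to $\pm\bar p$ by monotonicity. ∎

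## Appendix B. Proof of Lemma 2

**(a)** Apply Lemma 4 with $\gamma'$ optimal for $\Lambda(\mathcal G)$, $\gamma''$ the diagonal, and $\underline r=\overline r=\underline\Lambda\mathbf 1$. This gives a random complete path with $E\,R=\underline\Lambda\mathbf 1$. Its mirror has $E\,R=-\underline\Lambda\mathbf 1$.

Draw $\tau$ from the desired distribution. Given $\tau$, mix these two random paths so that $E[R\mid\tau]=\tau\mathbf 1$, and let $\delta$ be constant and equal to $\tau$. Since $\int d\gamma_i=1$, condition (1) holds.

**(b)** We first prove a claim.

*Claim.* Let $\zeta$ be a random path from $\mathbf 0$ to a random endpoint $e$, with $E\int_\zeta(v_i-r)\,d\sigma_i\ge0$ for all $i$. If $S\equiv\{i:E\,e_i>0\}$ is nonempty, then $\Lambda(S)\ge r$.

Take independent copies $\zeta^1,\zeta^2,\dots$, and let $z^0=\mathbf 0$. From $z^{n-1}$, continue along $z^{n-1}+(\mathbf 1-z^{n-1})\zeta^n$, with products taken coordinatewise. Call the endpoint $z^n$. This piece lies coordinatewise above $\zeta^n$. Its contribution to $\int(v_i-r)\,d\sigma_i$ is therefore at least

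$$(1-z_i^{n-1})\int_{\zeta^n}(v_i-r)\,d\sigma_i ,$$

which has nonnegative expectation by independence. Also $E[1-z_i^n]=(1-E\,e_i)^n$, so the whole path ends at $\mathbf 1_S$ almost surely. By bounded convergence, it has $E\,R_i\ge r$ for every $i\in S$. This proves the claim.

Suppose now that a calibrated queue has $\Pr(\tau>r)>0$. Let $\zeta$ be the initial part of $\gamma$ on which $\delta>r$. Condition (1) with $\phi=1\{\delta>r\}$ gives

$$E\int_\zeta(v_i-r)\,d\sigma_i=E\int_\zeta(\delta-r)\,d\sigma_i\ge0 .$$

By the claim, $r\le\overline\Lambda$. Hence $\tau\le\overline\Lambda$, and exchanging the firms gives $\tau\ge-\overline\Lambda$.

If $v$ is transitive, take a random path attaining $\overline\Lambda$ and apply to it a uniformly random symmetry of $v$. The result satisfies the hypothesis of the claim with $r=\overline\Lambda$ and $S=\mathcal G$. So $\underline\Lambda\ge\overline\Lambda$.

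**(c)** The set of vectors $E\,R$, over random complete paths, is convex and symmetric about the origin. If $\underline\Lambda=0$, the origin is not an interior point, so the set lies in a hyperplane through the origin. There is then $\lambda\ne0$ with $\lambda\cdot R(\gamma)=0$ for every complete path.

Compare two complete paths that differ only in passing a small rectangle, in coordinates $i$ and $j$, on opposite sides. By Green's theorem, $\lambda_i\partial_jv_i=\lambda_j\partial_iv_j$ everywhere.

Changing the sign of $\lambda$ if necessary, assume some $\lambda_i>0$. If $\partial_jv_i>0$ at some point, then $\lambda_j\partial_iv_j>0$ there, so $\lambda_j>0$. By connectedness all the weights are positive. So $v$ is reciprocal.

**(d)** We first show that $\Phi\le\Phi(\mathbf 0)$. The functions $\Phi(\sigma)$ and $\Phi(\mathbf 1-\sigma)$ have the same gradient and agree at the center of the cube, so they are equal. Since $\partial_iv_i\ge0$, the function $\Phi$ is convex in each coordinate and attains its maximum at a vertex $\mathbf 1_S$. Since $\partial_jv_i\ge0$, it is supermodular, and so

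$$2\Phi(\mathbf 1_S)=\Phi(\mathbf 1_S)+\Phi(\mathbf 1-\mathbf 1_S)\le\Phi(\mathbf 0)+\Phi(\mathbf 1)=2\Phi(\mathbf 0).$$

Every path from $\mathbf 0$ to a point $e$ therefore has

$$\lambda\cdot R=\Phi(e)-\Phi(\mathbf 0)\le0 .$$

This gives $\Lambda(S)\le0$ for all $S$, and so $\overline\Lambda=0$.

Finally, apply Lemma 3 to the sequence $\underline s^n$, multiply by $\lambda_i$ and sum over $i$. We obtain

$$\Delta\sum_i\lambda_i\,E\,\sigma_i(\omega;\underline s)\le\sum_i\lambda_i\,E_i|\xi_i| .$$

For $\Delta>0$ this implies $\Delta D(\Delta)\le\kappa\|\mathcal E\|$. Exchanging the firms gives the other inequality. ∎
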